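\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\geqs}{\geqslant}
\newcommand{\leqs}{\leqslant}
\DeclareMathOperator{\gm}{gm}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the limits of accelerating nonlinear waveform relaxation\\ by the choice of splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonlinear waveform relaxation on an interval $[0,T]$, where each iteration solves exactly a linear system whose matrix is constant in time but may change between iterations. The known error bound after $k$ iterations has the form $(LT)^k/k!$, and we ask how far a good choice of the matrices can improve it. Take dissipative problems with a Lipschitz continuous Jacobian which changes along the solution at a rate of at most $M$. Freezing the Jacobian at the final time gives the worst-case error $((\frac12+o(1))MT^2)^k/k!$ as $k\to\infty$. For a prescribed $k$, we construct freezing times which replace $\frac12$ by $\frac3{32}$. We prove that, in the worst case over all dimensions, no frozen or time-averaged Jacobians give a smaller constant, even if they are selected with knowledge of the solution. For arbitrary bounded matrices, a scalar example shows that the constant cannot be less than $\frac{27}{512}$. Finally, for every analytic problem satisfying a nondegeneracy condition, a convergent iteration with bounded matrices either terminates or has error at least $c^k/k!$ for large $k$.
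\end{abstract}

\section{Introduction}
Waveform relaxation, or Picard--Lindel\"of iteration, integrates a system of ordinary differential equations by improving an approximate solution on a whole time interval at once~\cite{LRS,MN96}. It is especially convenient when each iteration is a linear system with a time-independent matrix. Such systems can be treated across time by exponential block Krylov (EBK) methods~\cite{KBG} or by diagonalization~\cite{GH,GWZ}.

Botchev~\cite{B} analyzes an iteration of this kind for nonlinear systems and proves a superlinear error bound of the form $(LT)^k/k!$. A distinctive feature of his setting is that a new splitting of the right hand side may be used at every iteration. The estimates of~\cite{B} allow for this freedom but draw no profit from it, and in all three test problems there the matrix is evaluated at the final time $T$. Since the matrix is factorized anew at each iteration anyway, it is natural to ask what can be gained by choosing it differently.

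Limits of acceleration have been studied for linear constant coefficient systems with one fixed splitting, where the iterates are combined linearly~\cite{N90,L92}. For nonlinear problems, a Jacobian averaged over time is a common choice~\cite{GH,GWZ}. We return to these and other works in Remark~\ref{r:earlier}. We are not aware of lower bounds which cover iteration-dependent splittings.

The purpose of this paper is to obtain such bounds. Let the Jacobian change along the solution at a rate of at most $M$, and write the worst-case error reduction as
\begin{equation}
\label{gamma}
\frac{\bigl((\gamma+o(1))MT^2\bigr)^k}{k!},\qquad k\to\infty .
\end{equation}
For the class of dissipative problems defined below, freezing the Jacobian at $T$ gives $\gamma=1/2$. Our main result is that the best value attainable with frozen or averaged Jacobians, with $k$ known in advance, is exactly $\gamma=3/32$. Thus a factor $16/3$ per iteration can be gained in this way, and no more.

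Section~\ref{s:setting} fixes the assumptions. In Section~\ref{s:extremal} the choice of freezing times is reduced to an extremal problem, which is solved asymptotically in Section~\ref{s:optimal}. The matching lower bound for the actual error is proved in Section~\ref{s:lower}. Arbitrary bounded splittings are treated in Section~\ref{s:arbitrary}. There we show that $\gamma\geqs 27/512$, and that the factorial rate cannot be improved on any single nondegenerate analytic problem, except by finite termination. Section~\ref{s:examples} gives examples, including the Bratu test of~\cite{B}, and Section~\ref{s:concl} contains conclusions.

\section{Iteration-dependent splittings and their limits}
\subsection{Setting, assumptions and notation}
\label{s:setting}
Let $y(t)$ solve the initial-value problem (IVP)
\begin{equation}
\label{IVP}
y'(t)=F(y(t))+g(t),\quad y(0)=v\in\Rr^N,\quad t\in[0,T],
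\end{equation}
with $F\in C^1$ and $g$ continuous, and put $J(t)=F'(y(t))$. Given a continuous $y_0$ with $y_0(0)=v$ and matrices $A_j\in\Rr^{N\times N}$, the iteration of~\cite{B} reads
\begin{equation}
\label{WR}
y_j'=-A_jy_j+f_j(y_{j-1})+g,\quad y_j(0)=v,\qquad f_j(x)=F(x)+A_jx,
\end{equation}
for $j=1,2,\dots$ (our $A_j$ is called $A_{j-1}$ there). The errors $\epsilon_j=y-y_j$ satisfy
\begin{equation}
\label{err}
\epsilon_j'=-A_j\epsilon_j+B_j(t)\epsilon_{j-1},\quad \epsilon_j(0)=0,\qquad
B_j(t)=A_j+\int_0^1F'\bigl(y(t)-\theta\epsilon_{j-1}(t)\bigr)\dd\theta .
\end{equation}
We write $\|\epsilon\|_T=\max_{[0,T]}\|\epsilon(t)\|$. By \cite[Proposition~2]{B}, if all $f_j$ have Lipschitz constant $L$ and $\|\exp(-tA_j)\|\leqs C$ for $t\geqs0$, then
\begin{equation}
\label{known}
\|\epsilon_k\|_T\leqs\frac{(CLT)^k}{k!}\|\epsilon_0\|_T .
\end{equation}

We speak of \emph{Jacobian splittings} if
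\begin{equation}
\label{jac}
A_j=-\int_0^1F'\bigl(y_{j-1}(\tau T)\bigr)\dd\nu_j(\tau)
\end{equation}
with probability measures $\nu_j$. If $\nu_j$ is the point mass at $\tau_j$, the Jacobian is \emph{frozen} at time $\tau_jT$, and $\tau=(\tau_1,\dots,\tau_k)\in[0,1]^k$ is called a \emph{schedule}. The Bratu test of~\cite{B} uses $\tau_j=1$.

Let $\mathcal P=\mathcal P(M,T,K,L,E)$ be the class of problems~\eqref{IVP}, of any dimension and with any vector norm, together with initial guesses, such that for all $x,\tilde x\in\Rr^N$ and $s,t\in[0,T]$
\begin{equation}
\label{class}
\begin{gathered}
\mu(F'(x))\leqs0,\qquad \|F'(x)-F'(\tilde x)\|\leqs\min\{L,\,K\|x-\tilde x\|\},\\
\|J(t)-J(s)\|\leqs M|t-s|,\qquad \|\epsilon_0\|_T\leqs E .
\end{gathered}
\end{equation}
Here $\mu$ is the logarithmic norm. No bound on $\|F'\|$ is imposed, so the problems may be arbitrarily stiff. As $\mu$ is convex, \eqref{known} holds in $\mathcal P$ with $C=1$ for all Jacobian splittings. Rescaling time to $[0,1]$ replaces $M$, $K$, $L$ by $MT^2$, $KT$, $LT$. We therefore take $T=1$ in all proofs.

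\subsection{An extremal problem for the freezing times}
\label{s:extremal}
Let $\Delta_k=\{0<s_1<\dots<s_k<1\}$ and, for $\delta\geqs0$,
$$
W_\delta(\tau)=\int_{\Delta_k}\prod_{j=1}^k\bigl(|s_j-\tau_j|+\delta\bigr)\dd s .
$$

\begin{proposition}
\label{p:reduce}
Let a problem in $\mathcal P$ be solved by~\eqref{WR} with the Jacobian frozen according to a schedule $\tau$. Then, for every $\delta>0$,
$$
\|\epsilon_k\|_T\leqs\exp\Bigl(\frac{2KEe^{LT}}{\delta MT}\Bigr)\,(MT^2)^k\,W_\delta(\tau)\,\|\epsilon_0\|_T .
$$
\end{proposition}

\begin{proof}
By~\eqref{class} and~\eqref{known},
$$
\|B_j(t)\|\leqs M|t-\tau_j|+2K\|\epsilon_{j-1}\|_T
\leqs M\bigl(|t-\tau_j|+\delta\bigr)\Bigl(1+\frac{2KE}{\delta M}\frac{L^{j-1}}{(j-1)!}\Bigr).
$$
The product of the last factors over all $j$ is at most $\exp(2KEe^L/(\delta M))$. It remains to iterate the inequality $\|\epsilon_j(t)\|\leqs\int_0^t\|B_j(s)\|\,\|\epsilon_{j-1}(s)\|\dd s$, which follows from~\eqref{err}.
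\end{proof}

For $\tau_j\equiv1$ we have $W_\delta=(\frac12+\delta)^k/k!$. The best constant schedule, $\tau_j\equiv\frac12$, gives $(\frac14+\delta)^k/k!$. To study general schedules we set, for $z\in[0,1]$ and $w=1-z$,
\begin{equation}
\label{coord}
\sigma(z,u)=z^3+3uzw,\qquad Q(z,u)=(1-u)z^2+uw^2,\qquad \kappa(z)=3z^2-2z^3 .
\end{equation}
Then $\partial_z\sigma=3Q$ and $\kappa'=6zw$. For each $u\in[0,1]$, $\sigma(\cdot,u)$ is an increasing bijection of $[0,1]$, and so is $\kappa$.

Let $U$ be a random variable with the arcsine density $1/(\pi\sqrt{u(1-u)})$ on $[0,1]$. For a polynomial $P$ put $\gm(P)=\exp\Ee\log|P(U)|$. This geometric mean is multiplicative and does not exceed $\Ee|P(U)|$. We recall the classical formulas $\gm((1-u)a^2+ub^2)=(a+b)^2/4$ for $a,b\geqs0$, and $\gm(u-c)\geqs1/4$, with equality for $c\in[0,1]$. They give, with respect to $u$ and for every real $\tau$,
\begin{equation}
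\label{gm}
\gm(Q)=\frac14,\qquad \gm(\sigma-\tau)\geqs\frac{3zw}4 .
\end{equation}

\begin{proposition}
\label{p:W}
For every $k$ and every schedule, $W_0(\tau)\geqs(3/32)^k/k!$.
\end{proposition}

\begin{proof}
Substitute $s_j=\sigma(z_j,U)$, take the expectation and use~\eqref{gm}:
$$
W_0(\tau)=\int_{\Delta_k}\Ee\prod_{j=1}^k3Q(z_j,U)\,|\sigma(z_j,U)-\tau_j|\dd z
\geqs\int_{\Delta_k}\prod_{j=1}^k\frac{9z_j(1-z_j)}{16}\dd z=\frac{(3/32)^k}{k!}.\qedhere
$$
\end{proof}

\subsection{Asymptotically optimal freezing times}
\label{s:optimal}
For $0<z<1$ the function $G(\zeta)=\zeta^{-1}\bigl(w+z\sqrt{1-1/\zeta}\,\bigr)^{-2}$ is holomorphic and bounded outside $[0,1]$, and $G(\zeta)\sim1/\zeta$ at infinity. Its boundary values on $(0,1)$ are $G(u+i0)=(w\sqrt u-iz\sqrt{1-u})^2/Q^2$. Hence $G$ is the Cauchy transform of
$$
\rho(z,u)=\frac{2zw\sqrt{u(1-u)}}{\pi\,Q(z,u)^2},\qquad u\in[0,1],
$$
and $\rho(z,\cdot)$ is a probability density. For $\kappa=\kappa(z)$, let $\lambda_\kappa$ be the distribution of $\sigma(z,u)$ when $u$ has this density. It is supported on $[z^3,1-w^3]$, an interval which travels from $0$ to $1$ as $\kappa$ does.

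We call a sequence of schedules, one for each $k$, \emph{balanced} if the empirical distribution of the $k$ points $(j/k,\tau_j)$ converges weakly to $\mathrm d\kappa\dd\lambda_\kappa(\tau)$. An example is
\begin{equation}
\label{schedule}
\tau_j=\sigma(z_j,u_j),\qquad \kappa(z_j)=\frac{j-1/2}k,\qquad \int_0^{u_j}\rho(z_j,u)\dd u=\{j\sqrt2\},
\end{equation}
where braces denote the fractional part. Indeed, the points $(j/k,\{j\sqrt2\})$ become equidistributed in the unit square by Weyl's theorem, and the quantiles of $\rho(z,\cdot)$ are continuous in $z$ and in the level. Note that~\eqref{schedule} does not depend on the IVP.

The key fact is that the curves $\sigma(\cdot,u)$ form a field of extremals, in the sense of Weierstrass, for the following variational problem.

\begin{lemma}
\label{l:path}
Let $s:[0,1]\to[0,1]$ be increasing and consist of finitely many affine pieces with positive slopes, possibly separated by jumps. Then
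\begin{equation}
\label{path}
\int_0^1\Bigl[\log s'(\kappa)+\int\log|s(\kappa)-\tau|\dd\lambda_\kappa(\tau)\Bigr]\dd\kappa\leqs\log\frac3{32}.
\end{equation}
\end{lemma}

\begin{proof}
A point $(\kappa,s)\in(0,1)\times[0,1]$ is uniquely written as $(\kappa(z),\sigma(z,u))$ with $u\in\Rr$. For fixed $z$, $Q$ is affine in $s$, and
\begin{equation}
\label{Qends}
Q\big|_{s=0}=\frac{z^2(1+w)}{3w},\qquad Q\big|_{s=1}=\frac{w^2(1+z)}{3z}.
\end{equation}
So $Q>0$ at all such points. Where $Q>0$, define
$$
H(z,u)=6z^2w^2\,\frac{\log(4Q)}{w-z},\qquad V(z,u)=\int_0^1\log|u-x|\,\rho(z,x)\dd x .
$$
Since $4Q=1+(w-z)(4u-1-2z)$, the function $H$ is smooth also at $z=1/2$, and $\partial_uH=6z^2w^2/Q>0$. By~\eqref{Qends}, $H\to0$ as $z\to0$ or $z\to1$, uniformly in $s\in[0,1]$.

We claim that
\begin{equation}
\label{D}
D(z,u):=\frac{\partial_zH}{6zw}-\log(16Q)-V\geqs0\qquad\text{wherever }Q>0 .
\end{equation}
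Differentiation gives $\partial_uD=Y-\partial_uV$, where
$$
Y=\partial_z\frac{zw}Q=\frac{uw^2-(1-u)z^2}{Q^2}.
$$
On the other hand, $\partial_uV=\operatorname{Re}G(u+i0)$. This equals $Y$ for $u\in[0,1]$, and $Y-2zw\operatorname{sign}(u)\sqrt{u(u-1)}/Q^2$ otherwise. Thus $D(z,\cdot)$ decreases for $u<0$, is constant on $[0,1]$, and increases for $u>1$. To find the constant, we average over $U$. By~\eqref{gm}, $\Ee\log(4Q)=0$, so that $\Ee H(z,U)=0$ for all $z$ and $\Ee\,\partial_zH=0$. Also $\Ee V(z,U)=-\log4$. Hence $\Ee D(z,U)=0$, which proves~\eqref{D}.

Now write the given path as $s=\sigma(z,u(z))$. On each piece,
$$
s'(\kappa)=\frac{Q}{2zw}\Bigl(1+\frac{zw\,u'(z)}Q\Bigr),\qquad
\int\log|s-\tau|\dd\lambda_\kappa(\tau)=\log(3zw)+V .
$$
By $\log(1+x)\leqs x$ and~\eqref{D}, the integrand in~\eqref{path} is at most
$$
\log\frac3{32}+\log(16Q)+V+\frac{zw\,u'}Q
\leqs\log\frac3{32}+\frac{\partial_zH+u'\,\partial_uH}{6zw}
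=\log\frac3{32}+\frac{\mathrm dH}{\mathrm d\kappa}.
$$
At a jump of $s$ the function $H$ jumps upwards, and $H$ tends to zero at both ends. Integration yields~\eqref{path}.
\end{proof}

\begin{proposition}
\label{p:upper}
Let the Jacobian in~\eqref{WR} be frozen according to balanced schedules, for instance~\eqref{schedule}. Then, as $k\to\infty$ and uniformly in $\mathcal P$,
$$
\|\epsilon_k\|_T\leqs\frac{\bigl((\frac3{32}+o(1))MT^2\bigr)^k}{k!}\,\|\epsilon_0\|_T .
$$
\end{proposition}

\begin{proof}
Fix $n$ and divide $[0,1]$ into $n$ equal cells. Split $\Delta_k$ into at most $(k+1)^n$ parts according to the numbers $k_1,\dots,k_n$ of points $s_j$ in the cells, and put $K_i=k_1+\dots+k_i$. To a part we assign the path $s(\kappa)$ which goes affinely from $(i-1)/n$ to $i/n$ on $[K_{i-1}/k,K_i/k]$, and jumps if $k_i=0$. Since $k_i!\geqs(k_i/e)^{k_i}$, the volume of the part is
$$
\prod_i\frac{n^{-k_i}}{k_i!}\leqs\Bigl(\frac ek\Bigr)^k\exp\Bigl(k\int_0^1\log s'(\kappa)\dd\kappa\Bigr).
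$$
On this part, the logarithm of the integrand of $W_{1/n}$ is at most
$$
\sum_{i=1}^n\ \sum_{K_{i-1}<j\leqs K_i}\log\Bigl(\Bigl|\frac in-\tau_j\Bigr|+\frac2n\Bigr)
\leqs k\int_0^1\!\!\int\log\Bigl(|s(\kappa)-\tau|+\frac3n\Bigr)\dd\lambda_\kappa(\tau)\dd\kappa+o(k).
$$
Here weak convergence is applied to $n$ fixed continuous functions of $\tau$. The term $o(k)$ is uniform in the $K_i$ because these functions are bounded.

Next we remove the term $3/n$. As $Q\geqs z^2w^2$ for $u\in[0,1]$, the density of $\lambda_\kappa$ is at most $(zw)^{-4}$, so $\int|s-\tau|^{-1/2}\dd\lambda_\kappa\leqs4(zw)^{-4}$. By $\log(1+x)\leqs2\log(1+\sqrt x)$ and Jensen's inequality, the removal decreases the double integral by at most
$$
\eta_n=\int_0^12\log\bigl(1+4\sqrt{3/n}\,(zw)^{-4}\bigr)\,6zw\dd z ,
$$
and $\eta_n\to0$ by dominated convergence. Lemma~\ref{l:path} and Stirling's formula now give
$$
\limsup_{k\to\infty}\bigl(k!\,W_{1/n}(\tau)\bigr)^{1/k}\leqs\frac3{32}\,e^{\eta_n}.
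$$
Apply Proposition~\ref{p:reduce} with $\delta=1/n$ and let $n\to\infty$.
\end{proof}

\subsection{A lower bound for all Jacobian splittings}
\label{s:lower}
Proposition~\ref{p:W} limits only an error estimate. In the actual error the factors $s_j-\tau_j$ appear with their signs, and a schedule adapted to the problem might exploit cancellation. We exclude this by building oscillations into the problem. For $\omega\geqs0$ and $\xi\in\Rr^k$ let
$$
I(\xi,\tau)=\int_{\Delta_k}s_1e^{\omega s_1}\,e^{i\xi\cdot s}\prod_{j=1}^k(s_j-\tau_j)\dd s .
$$

\begin{lemma}
\label{l:osc}
Let $\omega\geqs0$ and $0<\gamma<3/32$. For every sufficiently large $k$ there are finitely many vectors $\xi^{(l)}\in\Rr^k$ and weights $q_l>0$ with $\sum_lq_l=1$ such that
$$
\Bigl(\sum_lq_l\,|I(\xi^{(l)},\tau)|^2\Bigr)^{1/2}\geqs\frac{\gamma^k}{k!}\qquad\text{for all }\tau\in[0,1]^k .
$$
\end{lemma}

\begin{proof}
Fix $\eta\in(0,\frac12)$ and an integer $m\geqs2$, and put $\ell=\kappa(1-\eta)-\kappa(\eta)$. For $k\geqs m^2$, divide $1,\dots,k$ into consecutive blocks $\mathcal B_1,\dots,\mathcal B_n$ of sizes $m_i\in\{m,m+1\}$. Define $\eta=z_0<\dots<z_n=1-\eta$ by $\kappa(z_i)-\kappa(z_{i-1})=\ell m_i/k$. For $u\in[0,1]$ assign to $\mathcal B_i$ the window $[a_i,a_i+h_i]=[\sigma(z_{i-1},u),\sigma(z_i,u)]$. Both $a_i$ and $h_i$ are affine in $u$.

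Let $\chi(x)=\max\{0,1-|2x-1|\}$, and choose $\psi\in C_c^\infty(\Rr)$ with $\psi(s)se^{\omega s}=1$ on $[\eta^3,1]$. Put
$$
\Psi_u(s)=\psi(s_1)\prod_{i=1}^n\chi\Bigl(\frac{s_{\min\mathcal B_i}-a_i}{h_i}\Bigr)\chi\Bigl(\frac{s_{\max\mathcal B_i}-a_i}{h_i}\Bigr).
$$
On $\Delta_k$ this function confines the variables of each block to its window. Therefore
\begin{equation}
\label{factor}
\int_{\Delta_k}s_1e^{\omega s_1}\Psi_u(s)\prod_{j=1}^k(s_j-\tau_j)\dd s=\prod_{i=1}^nP_i(u),
\end{equation}
where, with $\tau_{i,1},\dots,\tau_{i,m_i}$ denoting the entries of $\tau$ in block $\mathcal B_i$,
$$
P_i(u)=h_i^{m_i}\int_{\Delta_{m_i}}\chi(x_1)\chi(x_{m_i})\prod_{r=1}^{m_i}(a_i+h_ix_r-\tau_{i,r})\dd x
$$
is a polynomial of degree at most $2m+2$.

Each factor of $\Psi_u$ has the form $\int\varphi(\zeta)e^{i\zeta s_j}\dd\zeta$. For the tent functions $\int|\varphi|=1$, since $|\varphi|$ is a Fej\'er kernel. For $\psi$, the integral $\int|\varphi|$ is a constant $c$ independent of $k$. Draw $u=U$, then draw the frequencies $\zeta$ of all factors independently with densities proportional to $|\varphi|$, and let $\xi_j$ be the sum of the frequencies attached to $s_j$. The distribution of $\xi$ does not depend on $\tau$, and by~\eqref{factor}
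\begin{equation}
\label{mean}
c\,\Ee|I(\xi,\tau)|\geqs\Ee\prod_i|P_i(U)|\geqs\prod_i\gm(P_i).
\end{equation}

Let $k\to\infty$ with $m$ and $\eta$ fixed. Coefficientwise, and uniformly in $i$ and $\tau$,
$$
k^{m_i}P_i(u)=b_{m_i}m_i^{m_i}\prod_{r=1}^{m_i}\frac{\ell\,Q(z_i,u)\,(\sigma(z_i,u)-\tau_{i,r})}{2z_i(1-z_i)}+O(1/k),
$$
where $b_m=\int_{\Delta_m}\chi(x_1)\chi(x_m)\dd x$. From $\chi(x)\geqs x(1-x)$ we get
$$
b_m\geqs\int_{\Delta_m}x_1(x_m-x_1)^2(1-x_m)\dd x=\frac{m(m-1)}{(m+4)!}\geqs\frac1{(m+4)!}.
$$
For $\deg P\leqs d$, $\gm(P)$ is the Mahler measure of the polynomial $\zeta^dP((2+\zeta+\zeta^{-1})/4)$. For bounded degree, the Mahler measure is a continuous function of the coefficients (see, e.g.,~\cite{Boyd}), and so it is uniformly continuous on bounded sets. Hence, by~\eqref{gm}, for large $k$ and all $i$ and $\tau$,
$$
\gm(P_i)\geqs\frac{m_i^{m_i}}{2(m_i+4)!}\Bigl(\frac{3\ell}{32k}\Bigr)^{m_i}.
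$$
The $m_i$th root of the first factor tends to $e$ as $m\to\infty$, and $\ell\to1$ as $\eta\to0$. Moreover, $(e/k)^k\geqs1/k!$. So, for suitable $m$ and $\eta$ and all large $k$, \eqref{mean} gives $(\Ee|I(\xi,\tau)|^2)^{1/2}\geqs2\gamma^k/k!$ for all $\tau$.

Finally, $|I(\xi,\cdot)|^2$ is a bounded random element of a finite-dimensional space of polynomials in $\tau$. Its mean is therefore a limit, uniform on $[0,1]^k$, of finite convex combinations of its values.
\end{proof}

\begin{proposition}
\label{p:lower}
For any $M,T>0$ there are $K$ and $L$ with the following property. If $0<\gamma<3/32$ and $k$ is sufficiently large, then $\mathcal P(M,T,K,L,2)$ contains a smooth problem, with the Euclidean norm and $y_0\equiv v$, such that
$$
\|\epsilon_k(T)\|\geqs\frac{(\gamma MT^2)^k}{k!}\,\|\epsilon_0\|_T>0
$$
for every choice of the measures $\nu_1,\dots,\nu_k$ in~\eqref{jac}. The problem and its dimension depend on $k$, but not on the measures.
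\end{proposition}

\begin{proof}
The unknown is $y=(x,p)$, where $x\in\Rr$ and $p$ is a complex vector, regarded as a real one. It consists of one chain $(p_{l,0},\dots,p_{l,k})$ for each $\xi^{(l)}$ of Lemma~\ref{l:osc}. The lemma is applied with some $\gamma_1\in(\gamma,3/32)$ and with $\omega$ specified below. Let $S$ shift every chain one level up, $(Sp)_{l,j}=p_{l,j-1}$, $(Sp)_{l,0}=0$. Let $\Theta$ be diagonal with entries $\theta_{l,j}=-(\xi^{(l)}_1+\dots+\xi^{(l)}_j)$. Let $b$ be the unit vector with $b_{l,0}=\sqrt{q_l}$ and zeros elsewhere. With $\widehat M=M/\sqrt{1+k^{-2}}$, set
$$
F(x,p)=\Bigl(-\omega x,\ (i\Theta-\omega)p+\widehat M\,\beta(x^2+\|p\|^2)\,xSp\Bigr),
$$
where $\beta\in C_c^\infty(\Rr)$ is fixed and equals $1$ on $[0,4]$. The first two derivatives of the nonlinear term are bounded by $c_0M$ with an absolute constant $c_0\geqs1$. We take $\omega=K=c_0M$ and $L=2c_0M$, so that the first line of~\eqref{class} holds.

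Take $v=0$ and choose $g$ so that the solution is $y(t)=(t,tb/k)$. Then $J(t)-J(s)$ maps $(x,p)$ to $(t-s)\widehat M\,(0,\,xSb/k+Sp)$ and has norm at most $M|t-s|$. Also $1\leqs\|\epsilon_0\|_T\leqs2$. So the problem belongs to the class.

Write $y_j=(x_j,p_j)$. The first equation is linear and decoupled, so $x_j(t)=t$ for $j\geqs1$, whereas $x_0=0$ and $p_0=0$. Put $\tau_j=\int x_{j-1}\dd\nu_j\in[0,1]$ and $d_j=tb/k-p_j$. As long as $\|y_{j-1}\|_T<2$, \eqref{WR} and~\eqref{jac} give
\begin{equation}
\label{chain}
d_j'=(i\Theta-\omega+\widehat M\tau_jS)\,d_j+\widehat M(t-\tau_j)S\,d_{j-1},\qquad d_j(0)=0 .
\end{equation}
Indeed, the $x$-column of the Jacobian does not contribute here, because $p_0=0$ for $j=1$ and $x_j=x_{j-1}$ for $j\geqs2$. By induction $\|d_j(t)\|\leqs(Mt)^j/(k\,j!)$. Hence, for large $k$, all iterates satisfy $\|y_j\|_T<2$ and \eqref{chain} holds for all $j$.

By~\eqref{chain}, $d_j$ vanishes on the levels below $j$. Its component $c_j$ on level $j$ of chain $l$ satisfies
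$$
c_j'=(i\theta_{l,j}-\omega)c_j+\widehat M(t-\tau_j)c_{j-1},\qquad c_j(0)=0,
$$
starting from the component $t\sqrt{q_l}/k$ of $d_0$. Solving these equations successively, we find $|c_k(1)|=k^{-1}e^{-\omega}\sqrt{q_l}\,\widehat M^k\,|I(\xi^{(l)},\tau)|$. Summation of the squares over $l$ and Lemma~\ref{l:osc} yield $\|\epsilon_k(1)\|\geqs k^{-1}e^{-\omega}(\gamma_1\widehat M)^k/k!$. Since $\widehat M^k\geqs M^k/2$, the claim follows for large $k$.
\end{proof}

\begin{remark}
\label{r:half}
Apply the same construction with a single chain and $\xi=0$, and freeze the Jacobian at the final time. Then $\tau=(0,1,\dots,1)$ in~\eqref{chain}, and
$$
|I(0,\tau)|=\int_0^1s^2e^{\omega s}\,\frac{((1-s)^2/2)^{k-1}}{(k-1)!}\dd s=\frac{(\frac12+o(1))^k}{k!}.
$$
This matches Proposition~\ref{p:reduce}. So, for $K$, $L$, $E$ at least as large as in Proposition~\ref{p:lower}, the exact constant in~\eqref{gamma} is $1/2$ for final-time freezing and $3/32$ for the best Jacobian splittings. In~\eqref{gamma} this difference is equivalent to a factor $4/\sqrt3\approx2.3$ in the length of the time interval.
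\end{remark}

\subsection{Arbitrary splittings}
\label{s:arbitrary}
We now allow any bounded sequence $A_j$. This includes all splittings admitted in~\cite{B}, since a common Lipschitz constant $L$ of the $f_j$ implies $\|A_j+F'(v)\|\leqs L$. First we show that, in the worst case, at most a further factor $\frac3{32}:\frac{27}{512}=\frac{16}9$ per iteration is available.

\begin{proposition}
\label{p:scalar}
Let $M,T,\Lambda>0$, $\omega\geqs0$ and $0<\gamma<27/512$. Let $N=1$, $F(x)=-\omega x+Mx^2/2$ and $v=0$, choose $g$ so that $y(t)=t$, and take $y_0(t)=(1-\varepsilon)t$. For every sufficiently small $\varepsilon>0$ there is $k_0$ such that
$$
\|\epsilon_k\|_T\geqs\frac{(\gamma MT^2)^k}{k!}\,\|\epsilon_0\|_T
$$
for all $k\geqs k_0$ and all $A_1,\dots,A_k\in[-\Lambda,\Lambda]$.
\end{proposition}

\begin{proof}
We rescale both $t$ and $y$ by $T$. Then $B_j(t)=Mt-\omega+A_j-M\epsilon_{j-1}(t)/2$ in~\eqref{err}. Each $\epsilon_j$ is entire and has a zero of order at least $j+1$ at $t=0$. Put $m_j(r)=\max_{|t|\leqs r}|\epsilon_j(t)|$, $\Lambda_1=\omega+\Lambda+M$ and $r_0=(\Lambda_1+1)/M$.

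We first fix the parameters. Let $\phi(t)$ map the exterior of $[\frac14,1]$ onto $|\phi|>1$ by $t=\frac58+\frac3{16}(\phi+\phi^{-1})$, so that $\phi(0)=-3$. Let $b=(\phi+3)/(3\phi+1)$. Then $|b|=1$ on $[\frac14,1]$, the only zero of $b$ is a simple zero at $t=0$, and $\phi^2b\sim\frac{256}{27}t^2$ at infinity. So we can choose $r\geqs r_0+1$, and then $\eta>0$, such that
$$
\gamma_1:=\frac{Mr^2-\Lambda_1r}{(2+2\eta)M\Omega}>\gamma,\qquad \Omega=\max_{|t|=r}|\phi|^{2+\eta}|b| .
$$
Next choose $R\geqs2r$ so large that, with $\Gamma=MR^2/2+\Lambda_1R$, we have $q:=\Gamma(r/R)^{2+\eta}<\min\{\frac13,\gamma M\}$. Finally let $\varepsilon\leqs R^{-1}e^{-\Lambda R-\Gamma}$. All estimates below are uniform in the $A_j$.

Integrating~\eqref{err} along rays, we get by induction, for $s\leqs R$,
$$
m_j(s)\leqs\varepsilon se^{\Lambda s}\,\frac{(Ms^2/2+\Lambda_1s)^j}{j!}\leqs1 .
$$
Thus $m_j(R)\leqs\Gamma^j/j!$, and $|B_j(t)-Mt|\leqs\Lambda_1$ for $|t|\leqs R$. By~\eqref{err},
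\begin{equation}
\label{back}
(Ms-\Lambda_1)\,m_{j-1}(s)\leqs\max_{|t|=s}|\epsilon_j'(t)|+\Lambda m_j(s),\qquad s\leqs R .
\end{equation}
Apply this $j$ times, with Cauchy's estimate and radii increasing from $r_0$ to $r_0+1$ in steps $1/j$. This gives the rough bound $m_j(r)\geqs\varepsilon r_0(j+\Lambda)^{-j}$, which exceeds $3^{-j}/j!$ for large $j$.

Let $p_j$ be the sum of the Taylor terms of $\epsilon_j$ of degree at most $(2+\eta)j$. By the bound on $m_j(R)$, both $\epsilon_j-p_j$ and its derivative are $O(jq^j/j!)=o(m_j(r))$ for $|t|\leqs r$. Bernstein's inequality for $p_j$ and~\eqref{back} now give, for all large $j$,
$$
(Mr^2-\Lambda_1r)\,m_{j-1}(r)\leqs(2+2\eta)\,j\,m_j(r).
$$
Consequently $\max_{|t|=r}|p_k|\geqs c\,(\gamma_1M\Omega)^k/k!$ for large $k$, with some $c>0$. The function $p_k/(\phi^nb^k)$, $n=\lfloor(2+\eta)k\rfloor$, is holomorphic outside $[\frac14,1]$, including at infinity. By the maximum principle, $\max_{|t|=r}|p_k|\leqs\Omega^k\max_{[1/4,1]}|p_k|$. Therefore $k!\,\|\epsilon_k\|_T\geqs c(\gamma_1M)^k-O(kq^k)$, and the claim follows.
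\end{proof}

\begin{remark}
For $T=1$ all iterates in this example take values in $[-1,2]$. If $\omega=2M$ and $F$ is continued outside that interval with constant derivative, the iterates do not change and the problem lies in $\mathcal P(M,1,M,3M,1)$. The last step of the proof is the standard growth estimate for incomplete polynomials, see~\cite{Lorentz,ST}.
\end{remark}

The results so far concern the worst case. The next one shows that the factorial in~\eqref{known} is also correct for individual problems. Assumptions~\eqref{class} are not needed for it.

\begin{proposition}
\label{p:all}
Let $F$ be real analytic on $\Rr^N$, and let $g$ and $y_0$ be real analytic on $[0,T]$. Let $\mathcal A$ be a compact set of matrices such that
\begin{equation}
\label{nondeg}
\det(J(t)+A)\not\equiv0\ \text{ on }[0,T]\qquad\text{for every }A\in\mathcal A .
\end{equation}
Let $\mathcal S$ be a set of sequences $(A_j)$ in $\mathcal A$ for which $\|\epsilon_k\|_T\to0$ uniformly, for instance by~\eqref{known}. Then there are $c,C>0$ such that, for each sequence in $\mathcal S$, either $y_k=y$ for some $k$, or
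$$
\frac{c^k}{k!}\leqs\|\epsilon_k\|_T\leqs\frac{C^k}{k!}\qquad\text{for all sufficiently large }k .
$$
\end{proposition}

\begin{proof}
We may use the Euclidean norm. The constants below do not depend on the sequence.

\emph{Step 1: convergence for complex time.} Choose a bounded convex neighborhood $\mathcal D_0\subset\Cc$ of $[0,1]$ and $\delta_0>0$ such that $F'(y(t)-x)$ is holomorphic and bounded for $t\in\mathcal D_0$, $x\in\Cc^N$, $\|x\|<2\delta_0$. Suppose that $\epsilon_{j-1}$ is holomorphic and bounded by $\delta_0$ in a convex neighborhood $\mathcal D\subset\mathcal D_0$ of $[0,1]$. By~\eqref{err}, $\epsilon_j$ is then holomorphic in $\mathcal D$, and
$$
\|\epsilon_j(t)\|\leqs C_0\int_0^{|t|}\|\epsilon_{j-1}(st/|t|)\|\dd s,
$$
with $C_0$ independent of $\mathcal D$. Put $\Gamma=C_0\operatorname{diam}\mathcal D_0$ and $\delta=\delta_0e^{-\Gamma}$, and choose $j_0$ with $\|\epsilon_{j_0}\|_T\leqs\delta/2$ throughout $\mathcal S$. By induction and compactness of $\mathcal A$, the first $j_0$ iterates are holomorphic and uniformly bounded in some neighborhood of $[0,1]$. So $\|\epsilon_{j_0}\|\leqs\delta$ in a smaller convex neighborhood $\mathcal D$. It follows that $\sup_{\mathcal D}\|\epsilon_{j_0+l}\|\leqs\delta\Gamma^l/l!$ for all $l$, and thus
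\begin{equation}
\label{cupper}
\sup_{\mathcal D}\|\epsilon_k\|\leqs C^k/k!\qquad\text{for large }k .
\end{equation}

\emph{Step 2: inverting $B_j$.} Fix $R\leqs1$ with $\{|t|\leqs6R\}\subset\mathcal D$. On this disc $B_j-(J+A_j)\to0$ uniformly. By~\eqref{nondeg}, analyticity and compactness, there are $j_1\geqs j_0$ and $d>0$ such that $\max_{|t|\leqs R}|\det B_j|\geqs d$ for $j>j_1$. Since $\det B_j$ is also uniformly bounded, Jensen's formula bounds the number of its zeros $t_1,\dots,t_p$ in $|t|<5R$ independently of $j$. The quotient $\det B_j(t)/\prod_l(t-t_l)$ is uniformly bounded, has no zeros in $|t|<5R$, and is bounded away from zero at a point of $|t|\leqs R$. By Harnack's inequality it is bounded away from zero on $|t|\leqs3R$. Hence, by Cramer's rule, $\beta_j(r):=\max\{1,\max_{|t|=r}\|B_j(t)^{-1}\|\}$ satisfies $\beta_j(r)\leqs C_1\prod_l\bigl|r-|t_l|\bigr|^{-1}$ for $r\leqs3R$. Therefore
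\begin{equation}
\label{logint}
\int_R^{3R}\log\beta_j(r)\dd r\leqs C_2,\qquad j>j_1 .
\end{equation}

\emph{Step 3: running the iteration backwards.} Let $m_j(r)=\max_{|t|\leqs r}\|\epsilon_j(t)\|$ and $\Lambda=\max_{\mathcal A}\|A\|$. Since $\epsilon_{j-1}=B_j^{-1}(\epsilon_j'+A_j\epsilon_j)$, the maximum principle and Cauchy's estimate give
$$
m_{j-1}(r)\leqs\beta_j(r)\,(k/R+\Lambda)\,m_j(r+R/k).
$$
Thus, for almost all $r\in[R,2R]$,
$$
m_{j_1}(R)\leqs(k/R+\Lambda)^{k}\,m_k(3R)\prod_{j=j_1+1}^k\beta_j\Bigl(r+\frac{(j-j_1-1)R}k\Bigr).
$$
By~\eqref{logint}, the product is at most $e^{C_2k/R}$ for a set of $r$ of positive measure. If the iteration does not terminate, then $m_{j_1}(R)>0$, and we obtain $m_k(3R)\geqs c_1^k/k!$ for large $k$.

\emph{Step 4: back to real time.} The function $\log\|\epsilon_k\|$ is subharmonic. Let $\theta>0$ be the minimum over $|t|=3R$ of the harmonic measure of the segment $[0,R]$ in the disc $|t|<4R$. The two-constants theorem (see~\cite{Ransford}) and~\eqref{cupper} give
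$$
c_1^k/k!\leqs m_k(3R)\leqs\|\epsilon_k\|_T^{\theta}\,\bigl(C^k/k!\bigr)^{1-\theta}.
$$
This is the required lower bound, with $c=C(c_1/C)^{1/\theta}$.
\end{proof}

\begin{remark}
\label{r:earlier}
Miekkala and Nevanlinna~\cite{MN92,MN96} describe superlinear convergence by the order and type of the resolvent of the iteration operator. Nevanlinna~\cite{N90} and Lubich~\cite{L92} study what polynomials in this operator can achieve. These results concern a single linear convolution operator. Here the operators are nonlinear, are not time invariant, and change at each step. Iteration parameters which depend on the planned number of iterations have recently been optimized in the superlinear regime in~\cite{AGK}, namely Robin parameters for Schwarz waveform relaxation of the heat equation. Chains in which each iteration reaches one new component are a standard device for lower bounds in optimization~\cite{NY}, and averaging against the arcsine distribution is standard in potential theory~\cite{ST}.
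\end{remark}

\section{Examples}
\label{s:examples}
We illustrate condition~\eqref{nondeg}. For $N=1$ it holds for every $\mathcal A$ as soon as $J(t)$ is not constant.

\subsection{The Bratu test problem}
The semidiscrete Bratu problem of~\cite{B} has $F(y)=-\widehat Ay+c_B(e^{y_i})_{i=1}^N$, where $\widehat A$ is a diffusion matrix, $c_B>0$, and subscripts now denote components. Its source term is analytic on the shorter test interval $[0,5\cdot10^{-5}]$. For a splitting matrix $A=\widehat A-\diag(a_i)$,
$$
\det(J(t)+A)=\prod_{i=1}^N\bigl(c_Be^{y_i(t)}-a_i\bigr).
$$
So \eqref{nondeg} holds for all such matrices, provided that no component of the solution is constant in time. They include the splitting used in~\cite{B}, all Jacobian splittings, and those with a separate freezing time at each grid node.

If instead $g$ is such that $y(t)=v+t\alpha$, where the $2^N$ subset sums of $\alpha_1,\dots,\alpha_N$ are distinct, then \eqref{nondeg} holds for \emph{every} matrix $A$. Indeed, the determinant is then an exponential sum with distinct exponents, in which the coefficient of $\exp(t\sum_i\alpha_i)$ is nonzero.

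\subsection{A second order equation}
Condition~\eqref{nondeg} cannot be dropped. Write $x''=x$, $x(0)=1$, $x'(0)=0$ as a system for $y=(x,x')$, and take $y_0\equiv v$ and $A_j=-\bigl(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\bigr)$. Then $J+A_j$ is singular. The $k$th iterate for $x$ is the Taylor polynomial of $\cosh t$ of degree $2k$. The iteration does not terminate, and its error is of order $T^{2k+1}/(2k+1)!$.

\section{Conclusions}
\label{s:concl}
Changing the splitting between iterations improves the base of the bound~\eqref{known}, but for nondegenerate analytic problems it does not improve the factorial, unless the iteration terminates (Proposition~\ref{p:all}). In the class~\eqref{class}, the best worst-case constant in~\eqref{gamma} for frozen or averaged Jacobians is $3/32$ (Propositions~\ref{p:upper} and~\ref{p:lower}), compared with $1/2$ for final-time freezing. It is attained by the schedule~\eqref{schedule}, which needs no more matrix factorizations per iteration than final-time freezing.

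These results have limitations. First, they are asymptotic in $k$ and assume exact linear solves. We have not measured the gain at the small iteration counts typical of the tests in~\cite{B}. Second, the optimal schedule requires $k$ in advance, and the best constant for a single infinite schedule is not determined here. Third, the constants in Proposition~\ref{p:all} depend on the problem, and hence on the spatial grid. Finally, for arbitrary bounded matrices we have shown only that the best worst-case constant lies between $27/512$ and $3/32$.

\end{document}
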